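# Norm-Bounded Structured Deep Kernel Networks: Universality and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wenzel, Santin and Haasdonk proved that Structured Deep Kernel Networks (SDKNs) with $d$ inputs, width $d+8$ and three centers are universal approximators as the depth grows. Their construction gives no rate, and the RKHS norms of its layers diverge. We prove that width $d+1$ and any two distinct centers suffice, even if the hidden matrices have norm at most $1$ and the activation functions have normalized RKHS norm at most a fixed $R>1$. This fails for $R\le1$. Under the same constraints, networks of width $w\ge d+4$ and sufficiently large depth $L$ approximate $s$-Hölder functions with error $O((wL)^{-2s/d})$. For smooth decaying kernels such as the Gaussian, we prove a matching lower bound.

## 1 Introduction

Kernel methods control a model through its norm in a reproducing kernel Hilbert space (RKHS). The deep representer theorem [2] extends this principle to compositions, with one norm penalty per layer. On this basis, Wenzel, Santin and Haasdonk [1] introduced SDKNs, which alternate linear layers and trainable activation functions.

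Their main theorem concerns unbounded depth. On compact subsets of $\mathbb R^d_{\ge0}$, width $d+8$ and three centers with pairwise distinct coordinates give universality, for radial kernels with a suitable power series. The proof uses the flat limit of kernels, in which the penalized norms tend to infinity. Approximation rates and the role of RKHS norms are both left to future work in [1].

We address three questions (see Table 1):

1. **Norms:** Does universality survive a bound on every layer that is independent of the accuracy? It does, and we find the exact threshold (Proposition 1 and Theorem 6).
2. **Architecture:** How far can width and centers be reduced under this bound? Width $d+1$ and two centers suffice (Theorem 6).
3. **Rates:** How fast does the error decay? We determine its order in both width and depth, without logarithmic gaps (Theorem 9).

| | Width | Centers | Layer norms | Error |
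|---|---|---|---|---|
| [1] | $d+8$ | 3 | unbounded | tends to $0$ |
| Theorem 6 | $d+1$ | 2 | bounded | tends to $0$ |
| Theorem 9 | $w\ge d+4$ | 2 | bounded | order $(wL)^{-2s/d}$ |

*Table 1: Approximation results for deep SDKNs.*

Section 2 gives the background, Section 3 introduces the constrained networks, and Section 4 contains the constructions. Technical proofs are deferred to the appendix.

## 2 Kernel networks and neural networks

### 2.1 Setup and notation

Let $\Omega\subset\mathbb R^d$ be compact and let $z_1,\dots,z_M\in\Omega$ be distinct centers. An SDKN of depth $L$ is a scalar function
$$A_{L+1}\circ\sigma_L\circ A_L\circ\dots\circ\sigma_1\circ A_1,\qquad \sigma_l^{(j)}(t)=\sum_{i=1}^M\alpha_{l,i}^{(j)}\,\kappa\big(t-p_{l,i}^{(j)}\big).$$
The maps $\sigma_l$ act componentwise, and $p_{l,i}=A_l\circ\sigma_{l-1}\circ\dots\circ A_1(z_i)$ are the propagated centers. As in [1, Section 4], the $A_l$ are arbitrary matrices and $M$ counts the centers of the activation layers. The width is the largest dimension that occurs, so it is at least $d$. We write $\operatorname{dist}$ for the distance in $C(\Omega)$.

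**Assumption 1.** The kernel $\kappa(t-t')$ is strictly positive definite on $\mathbb R$, and $\kappa\in C^{r+1}(\mathbb R)$ for an integer $r\ge2$. It is normalized by $\kappa''(0)=-1$.

By Bochner's theorem, $\kappa$ is the Fourier transform of a symmetric finite positive measure $\mu$. Thus $\kappa''(0)<0$ always holds, and the normalization only multiplies $\kappa$ by a constant. If $\kappa$ is smooth near $0$, all moments of $\mu$ are finite, so $\kappa$ is smooth with bounded derivatives. The power series kernels of [1] therefore satisfy Assumption 1 for every $r$.

Bochner's theorem also gives $2(\kappa(0)-\kappa(t))\le t^2$. Hence every $\sigma$ in the RKHS $\mathcal H$ of the kernel satisfies
$$|\sigma(t)|\le\kappa(0)^{1/2}\|\sigma\|_{\mathcal H},\qquad|\sigma(t)-\sigma(t')|\le\|\sigma\|_{\mathcal H}\,|t-t'|.\tag{1}$$

For $s=k+\alpha$ with $k\in\mathbb N_0$ and $0<\alpha\le1$, let $\mathcal B^s$ be the unit ball of the Hölder space $C^{k,\alpha}([0,1]^d)$.

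### 2.2 Related work

ReLU networks are universal at width $d+1$ [3]. Kidger and Lyons [4] treat general activations by using neurons as registers and linearizing the activation, which requires growing weights. We adopt their register viewpoint. The use of narrow networks as discretized flows appears in [5].

The rate $L^{-2s/d}$ rests on bit extraction [6, 7] and goes back to Yarotsky [8]. For ReLU networks, Siegel [10] proved it for all $s$ at width $25d+31$, and Yang [11] obtained $(wL)^{-2s/d}$. We use Siegel's idea of quantizing a multiscale expansion with level-dependent accuracy. Width $d+O(1)$ is treated in [12], and ReLU networks with bounded parameters in [13, 14]. For ReLU, large weights can be traded exactly for depth [15], because the activation is homogeneous.

For smooth activations, Yarotsky and Zhevnerchuk [9] extract bits from orbits of a quadratic map, an idea that we also use. ReLU rates are transferred to many other activations in [16]. Neither construction bounds the weights. Norm-controlled results for smooth activations are given in [17, 18], but they concern bounded depth.

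These results do not carry over to our setting. Bit extraction works with $L$ digits of precision, and simulating one exact operation to that precision costs order $L$ norm-bounded layers in Lemma 3. A step-by-step simulation would therefore lose the factor $2$ in the exponent. Our lookup module needs only a bounded number of such operations and otherwise iterates maps that the network realizes exactly. It also has to control the propagated centers, which have no counterpart in neural networks.

## 3 Structured Deep Kernel Networks with bounded norms

### 3.1 The constrained class

Let $\mathcal F^{R,B}_{L,w,M}$ be the class of SDKNs of depth at most $L$ and width at most $w$, with the given $M$ centers, such that:

- the last matrix has spectral norm at most $B$;
- all other matrices have spectral norm at most $1$;
- $\|\sigma_l^{(j)}\|_{\mathcal H}\le R$ for all $l$ and $j$.

In particular, every hidden layer has vector-valued RKHS norm at most $\max(1,R)\sqrt w$.

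**Proposition 1 (Necessary conditions).** *Let $\Omega=[0,1]^d$. Suppose that $R\le1$, or that $M=1$ and $z_1$ is an interior point. Then there is no $B$ for which the closure of $\bigcup_{L,w}\mathcal F^{R,B}_{L,w,M}$ contains the unit ball of $C(\Omega)$.*

*Proof.* If $R\le1$, every network is $B$-Lipschitz by (1). If $M=1$, the first activation layer takes equal values at $z_1+v$ and $z_1-v$, because $\kappa$ is even. ∎

From now on $R>1$ and $M\ge2$. The constructions use only $z_1$ and $z_2$.

### 3.2 Centered layers

Put $\kappa_R(u)=R^2\kappa(u/R)$ and $\beta=R\kappa(0)^{1/2}$, and define
$$Q(u)=\kappa_R(0)-\kappa_R(u),\qquad T_g(u)=-\int_0^u\!\!\int_0^1\kappa_R''(v-tg)\,dt\,dv .$$
For $|u|,|g|\le1$, Taylor's theorem gives
$$|T_g(u)-u|\le C|u|(|u|+|g|),\qquad|2Q(u)-u^2|\le C|u|^3.\tag{2}$$

A *state* is a vector-valued function $u$ on $\Omega$ with $u(z_1)=0$. The initial state is $x-z_1$. An *admissible layer* forms the pre-activation $v=Au$, with values in $\mathbb R^w$, and returns the state with components
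$$a_jT_{g_j}(v^{(j)})+b_jQ(v^{(j)}),\qquad\text{where}\quad g_j=v^{(j)}(z_2),\quad\|A\|\le R,\quad|a_j|+\beta|b_j|\le1.$$

**Lemma 2 (Realization).** *Let $w\ge\max(d,2)$, and let $u$ result from $L\ge1$ admissible layers. Then $|u^{(j)}|\le2\beta$ on $\Omega$. Moreover, $c_0+c_1u^{(j)}$ lies in the closure of $\mathcal F^{R,B}_{L,w,2}$ whenever $B\ge(1+R)|c_1|+\kappa(0)^{-1/2}|c_0|$.*

The proof is in the appendix. All layers constructed below are admissible.

## 4 Analysis of approximation properties

We use the following conventions.

1. A *scale* is a number $R^{-k}$ with $k\in\mathbb N$. The components of a state are *registers*. Register $j$ *holds* the function $y$ at scale $\delta$ if $u^{(j)}=\delta\,(y-y(z_1))$.
2. Unless stated otherwise, the activation coefficients are $(a_j,b_j)=(1,0)$. A register that is not mentioned is *idle*, meaning that its matrix row is that of the identity.
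3. Constants may depend on $\kappa,R,B,r,s,\Omega$ and the centers, but not on $w$, $L$, the scales or the target function.

Replacing some rows of the identity by a block of norm at most $R-1$ gives an admissible matrix. Every construction starts with the matrix $\delta(I_d,0)^\top$. The first $d$ registers, called the *input registers*, then hold the coordinates of $x$ at scale $\delta$ up to $O(\delta)$. All other registers hold $0$.

### 4.1 Basic modules

We consider three *instructions* on the functions $y_j$ held by the registers:
$$\text{(I1)}\ \ y_j\leftarrow c+\sum_ia_iy_i,\qquad\text{(I2)}\ \ y_j\leftarrow c+ay_j+by_j^2,\qquad\text{(I3)}\ \ y_j\leftarrow y_j+y_i^2\quad(i\ne j).$$
Instructions of one type with different targets $j$ may run simultaneously. In (I3), they must share the source $i$.

**Lemma 3 (Arithmetic module).** *Let $\delta$ be a sufficiently small scale, and let $\{z_1,z_2\}\subset Y\subset\Omega$. Suppose that the functions on the right side of an instruction are held at scale $\delta$. Suppose also that their values on $Y$, the coefficients and $w$ are bounded by $\delta^{-1/100}$. Then $O(\log(1/\delta))$ layers execute the instruction, with error at most $\delta^{1/100}$ on $Y$ in each register involved. The same error bound holds for such a register if it is idle for at most $\delta^{-1/2}$ layers.*

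The proof is in the appendix. A product $U\leftarrow UV$ needs no third register: perform $U\leftarrow U+V$ and $V\leftarrow U-2V$, square both, and perform $U\leftarrow(U-V)/4$.

Since the last matrix is bounded, the result must eventually be brought to a fixed scale. This causes a distortion that does not vanish as $\delta\to0$, but it is smooth and invertible.

**Lemma 4 (Amplification module).** *There are $\rho_0,C_0>0$, depending only on $\kappa,R,r$, with the following property. For scales $\delta\le\rho\le\rho_0$ there are maps $E_\gamma:\mathbb R\to\mathbb R$, $|\gamma|\le4$, jointly continuous in $\gamma$ and the argument, such that*
$$E_\gamma(0)=0,\qquad E_0'(0)=1,\qquad\|E_\gamma-\mathrm{id}\|_{C^r[-4,4]}\le C_0\rho .$$
*If a register has pre-activation $\delta y$, with $y(z_1)=0$ and $y(z_2)=\gamma$, then after $\log_R(\rho/\delta)$ further layers with diagonal matrices it holds $E_\gamma\circ y$ at scale $\rho$.*

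*Proof.* Let $\Phi_{\delta,\gamma}(y)=T_{\delta\gamma}(\delta y)/\delta$. Then $\Phi_{\delta,\gamma}(0)=0$ and
$$\Phi_{\delta,\gamma}'(y)=-\int_0^1\kappa_R''(\delta(y-t\gamma))\,dt.$$
Hence $\Phi_{\delta,0}'(0)=1$, and $\|\Phi_{\delta,\gamma}-\mathrm{id}\|_{C^r[-5,5]}\le C\delta$ for $|\gamma|\le5$.

Use the diagonal entry $R$ in each further layer, and put $\delta_i=\delta R^i$. The register successively holds $E_{[i]}\circ y$ at scale $\delta_i$, where
$$E_{[-1]}=\mathrm{id},\qquad E_{[i]}=\Phi_{\delta_i,E_{[i-1]}(\gamma)}\circ E_{[i-1]}.$$
As long as $\|E_{[i-1]}-\mathrm{id}\|_{C^r[-4,4]}\le1$, the chain rule gives $\|E_{[i]}-E_{[i-1]}\|_{C^r[-4,4]}\le C\delta_i$. Since $\sum_{\delta_i\le\rho}\delta_i\le\rho R/(R-1)$, induction proves the claim for small $\rho_0$. ∎

We fix a scale $\rho\le\rho_0$ so small that $C_0\rho\le1/40$ and Lemma 7 below holds. Then
$$|E_0(y)-y|\le y^2\qquad(|y|\le4).\tag{3}$$
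We also set $B_0=(1+R)/\rho+\kappa(0)^{-1/2}$, which depends only on $\kappa,R,r$.

**Pinning.** The value at the second center can be prescribed exactly. Choose $\nu$ with $z_1^{(\nu)}\ne z_2^{(\nu)}$, and let input register $\nu$ hold a sufficiently good approximation $t$ of $x^{(\nu)}$ at scale $\delta$. Let register $j$ hold $y$ at a scale $\delta'\le\delta$. Suppose that $|y-y^\circ|\le\varepsilon$ on a set $Y\supset\{z_1,z_2\}$, where $y^\circ(z_1)=0$, $y^\circ(z_2)=\gamma$ and $\varepsilon$ is small.

For a suitable $c=O(\varepsilon)$, the function
$$\tilde y=y-y(z_1)+c\,(t-t(z_1))$$
has the exact values $0$ and $\gamma$ at the centers, and it is within $O(\varepsilon)$ of $y^\circ$ on $Y$. Let $\eta$ be the largest scale not exceeding $(R-1)/(2w)$. The row $\eta(e_j+c(\delta'/\delta)e_\nu)^\top$ produces the pre-activation $\eta\delta'\tilde y$, and such rows are admissible for several registers at once. Lemma 4 then yields $E_\gamma\circ\tilde y$ at scale $\rho$. We call this *pinned amplification*.

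**Lemma 5 (Output module).** *Let $f\in C(\Omega)$ with $\|f\|_\infty\le1$, and fix $w$ and a scale $\delta\le\rho$. There is a map $E$ with $\|E-\mathrm{id}\|_{C^r[-4,4]}\le1/40$ such that $h=E^{-1}\circ(f-f(z_1))$ has the following property. Suppose that after $L$ layers the input registers hold $x$ and another register holds $h$, all at scale $\delta$ and up to a small error $\varepsilon$ on $\Omega$. Then*
$$\operatorname{dist}\big(f,\mathcal F^{R,B_0}_{L+O(\log(w/\delta)),\,w,\,2}\big)\le C\varepsilon .$$

*Proof.* Take the maps $E_\gamma$ of pinned amplification from scale $\delta$. The function $\gamma\mapsto E_\gamma(\gamma)$ is continuous and within $1/40$ of the identity. Hence $E_\gamma(\gamma)=f(z_2)-f(z_1)$ for some $|\gamma|\le3$.

Let $E$ be the restriction of this $E_\gamma$ to $[-4,4]$. Then $h(z_1)=0$, $h(z_2)=\gamma$ and $|h|\le3$. Pinned amplification produces $f-f(z_1)+O(\varepsilon)$ at scale $\rho$. Apply Lemma 2 with $c_0=f(z_1)$ and $c_1=1/\rho$. ∎

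### 4.2 Universal approximation at width $d+1$

**Theorem 6 (Universal approximation with bounded norms).** *Let Assumption 1 hold and let $R>1$. For every compact $\Omega\subset\mathbb R^d$, all distinct $z_1,z_2\in\Omega$ and every $f\in C(\Omega)$ with $\|f\|_\infty\le1$,*
$$\lim_{L\to\infty}\operatorname{dist}\big(f,\mathcal F^{R,B_0}_{L,d+1,2}\big)=0 .$$

A general $f$ only requires multiplying the last matrix by $\|f\|_\infty$.

*Proof.* Call the additional register $S$. We first work in exact arithmetic. Let $a\ne0$ satisfy $|a\cdot x|\le1/4$ on $\Omega$, and choose $\nu$ with $a^{(\nu)}\ne0$. Consider the following program:

1. Overwrite $x^{(\nu)}$ by $y=a\cdot x$.
2. Apply $y\leftarrow y-y^2/k$ a total of $k$ times.
3. Perform $S\leftarrow S+cy$.
4. Apply $y\leftarrow y+y^2/k$ a total of $k$ times.
5. Invert the linear map of step 1.

Steps 2 and 4 are Euler schemes for the mutually inverse flows of $y'=-y^2$ and $y'=y^2$. As $k\to\infty$, the program therefore restores $x$ and adds $c\,(a\cdot x)/(1+a\cdot x)$ to $S$, uniformly for $x$ near $\Omega$.

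The closed span of these functions contains their partial derivatives with respect to $a$ at $a=0$. These are nonzero multiples of all nonconstant monomials. Constants are available through (I1). By the Weierstrass theorem, every $h\in C(\Omega)$ can thus be computed in $S$ to any accuracy $\varepsilon$, by a finite program that restores $x$ to accuracy $\varepsilon$.

The function $h$ of Lemma 5 depends on $\delta$. However, as $\delta$ varies, these functions are uniformly bounded and equicontinuous. By the Arzelà–Ascoli theorem, finitely many programs approximate all of them within $2\varepsilon$. Choose $\delta$ so small that Lemma 3 executes each of these programs with error at most $\varepsilon$. Lemma 5 then gives error $O(\varepsilon)$ for $f$. ∎

### 4.3 Approximation rates in width and depth

#### 4.3.1 Two exactly realized maps

The map $G$ below will extract bits, and $D$ will make approximate bits precise. Let $I$ be the set of points within $1/20$ of $\{0,1\}$.

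**Lemma 7 (Iteration modules).** *If $\rho$ is small enough, there are $G,D\in C^2(\mathbb R)$ with*
$$G(0)=G(1)=0,\qquad G'(0)>0>G'(1),\qquad 28\le|G'|\le36\ \text{ on }I,$$
$$D(0)=0,\qquad D(1)=1,\qquad D'(0)=D'(1)=0,\qquad|D'|\le\tfrac12\ \text{ on }I.$$
*If a register holds $y$ at scale $\rho$ and $y(z_1)=y(z_2)=0$, then a fixed number of layers replaces $y$ exactly by $G\circ y$, or by $D\circ y$. These layers have diagonal matrices, the first of which is the identity.*

*Proof.* For $|a|,|b|\le40$ put
$$P_{a,b}(y)=aT_0(\rho y)/\rho+2bQ(\rho y)/\rho^2.$$
For a small fixed scale $\eta$, the identity matrix and the coefficients $(\eta\rho a,2\eta b)$ form an admissible layer. It produces $P_{a,b}\circ y$ at scale $\eta\rho^2$. Lemma 4 turns this into $E_0\circ P_{a,b}\circ y$ at scale $\rho$. As $\rho\to0$, we have $P_{a,b}(y)\to ay+by^2$ locally in $C^1$, and $E_0\to\mathrm{id}$ in $C^1[-4,4]$.

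Let $e$ be the preimage of $1$ under $E_0$ in $[-4,4]$. Determine $b_1,a_2,b_2,b_3$ from the linear equations
$$P_{32,b_1}(1)=0,\qquad P_{a_2,b_2}(1)=e,\qquad P_{a_2,b_2}'(1)=0,\qquad P_{0,b_3}(1)=e.$$
They are solvable for small $\rho$, and $(b_1,a_2,b_2,b_3)\to(-32,2,-1,1)$. Set
$$G=E_0\circ P_{32,b_1},\qquad D=E_0\circ P_{0,b_3}\circ E_0\circ P_{a_2,b_2}.$$
The stated equalities hold by construction and because $Q'(0)=0$. In $C^1(I)$ we have $G\to32y(1-y)$ and $D\to(2y-y^2)^2$. These limits satisfy the inequalities strictly. ∎

If $y$ is within $1/20$ of $\chi\in\{0,1\}$, then
$$|D(y)-\chi|\le\min\big(|y-\chi|/2,\ C|y-\chi|^2\big).$$
Hence $O(\log\log(1/\varepsilon))$ iterations of $D$ reduce the error to $\varepsilon$.

Put $\lambda=G'(0)\in[28,36]$. The map $G$ has inverse branches $\Gamma_0:[0,1]\to[0,1/28]$ and $\Gamma_1:[0,1]\to[27/28,1]$. We need two facts about its orbits, where powers of maps denote iterates.

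The first is the classical Koenigs linearization: there is a bounded function $\Lambda$ with
$$\Gamma_0^k(y)=\Lambda(y)\lambda^{-k}+O(\lambda^{-2k})\qquad\text{uniformly for }y\in[0,1].\tag{4}$$
Indeed, $y_k=\Gamma_0^k(y)$ satisfies $y_k\le28^{-k}$ and $\lambda y_{k+1}=y_k(1+O(y_k))$. Thus $\lambda^ky_k$ is uniformly bounded and converges. Consequently $y_k=O(\lambda^{-k})$, and the tail of the infinite product is $1+O(\lambda^{-k})$.

Second, suppose that $y,G(y),\dots,G^k(y)$ all lie within $1/28$ of $\{0,1\}$, and that $36^k|y'-y|\le1/100$. Since $1/28+1/100<1/20$, induction gives
$$|G^t(y')-G^t(y)|\le36^t|y'-y|\qquad(0\le t\le k).\tag{5}$$

#### 4.3.2 Short programs

Now let $\Omega=[0,1]^d$, let $L$ be large, and let $w\ge d+4$ satisfy $\log w=O(L^{1/100})$. Put
$$N=wL,\qquad\tau=N^{-2(s+1)},$$
and let $\delta$ be the largest scale not exceeding $\exp(-L^{1/10})$. A quantity is *negligible* if it is $O(N^{-p})$ for every $p$.

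Let $m_0$ be the largest integer with $d+1+3m_0^d\le w$, and put $\omega=m_0^d$. Then $\omega$ is comparable to $w$. Besides the input registers, we use a register $S$ and $\omega$ *units* $(U_i,V_i,W_i)$, $0\le i<\omega$.

The whole network will have $O(L)$ layers, and the input registers are never targets of instructions. By Lemma 3 their error remains $O(L\delta^{1/100})$ on $\Omega$.

A *short program* consists of $O(L^{1/20}\log^2N)$ possibly simultaneous instructions at scale $\delta$, whose coefficients and exact intermediate values are $N^{O(1)}$ on $\Omega$. By Lemma 3 it takes $O(L^{1/5})$ layers. Each instruction magnifies earlier errors by at most $N^{O(1)}$. The execution error is therefore at most
$$\exp\big(O(L^{1/20}\log^3N)\big)\,\delta^{1/100},$$
which is negligible because $\log N=O(L^{1/100})$.

Let $k=\lceil\log^2N\rceil$ and $|y|\le K=N^{O(1)}$. The following two short programs use a single register.

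- **Cosine.** Perform $y\leftarrow1-y^2/(2\cdot4^k)$, and then apply $y\leftarrow2y^2-1$ a total of $k$ times. The first step approximates $\cos(y/2^k)$ within $K^416^{-k}$. Each later step preserves $[-1,1]$ and is $4$-Lipschitz there. The result is $\cos y$ up to a negligible error.
- **Step function.** The map $y\mapsto(2y-y^2)^2$ is increasing on $[0,1]$. Its fixed points there are $0$ and $1$, which attract, and $y_*=(3-\sqrt5)/2$, which repels. Perform $y\leftarrow y_*+y/(3K)$, iterate this map $k$ times, and call the result $\Theta(y)\in[0,1]$. If $|y|\ge N^{-O(1)}$, the orbit leaves a fixed neighborhood of $y_*$ after $O(\log N)$ steps and then converges at least geometrically. Thus $\Theta(y)-\mathbf 1[y>0]$ is negligible.

#### 4.3.3 Deep construction of the approximant

**Lemma 8 (Lookup module).** *Fix an integer $q\ge2$. Let $n=m^{2d}$, with an integer $m\ge2$, satisfy $\sqrt L\le n=O(L)$. For $\nu=1,\dots,d$, let $\xi_\nu$ be an affine function of $x^{(\nu)}$ that maps $[0,1]$ into $[0,m^4m_0^2)$. Put*
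$$X=\{x\in\Omega:\ \operatorname{dist}(\xi_\nu,\mathbb Z)\ge1/q\text{ for all }\nu,\ \ |x-z_1|\ge\tau,\ \ |x-z_2|\ge\tau\}.$$
*For every $\chi:\mathbb Z^d\to\{0,1\}$, there are $O(n)$ layers, with $S$ idle, that produce a function in $U_0$ at scale $\delta$ with the following properties. It is $O(w)$ on $\Omega$, and it equals $\chi(\lfloor\xi\rfloor)$ on $X$ up to a negligible error.*

*Proof.* Write each $\lfloor\xi_\nu\rfloor$ in mixed radix, with four digits of base $m$ and two of base $m_0$. The latter are omitted if $m_0=1$. Combine the digits of base $m_0$, in groups of $d$, into $i_1,i_2\in\{0,\dots,\omega-1\}$. Combine those of base $m$, in groups of $2d$, into $j_1,j_2\in\{0,\dots,n-1\}$. We have to compute a prescribed bit $\chi(i_1,i_2,j_1,j_2)$.

Functions of the digits are considered on $X$ and extended by $0$ to both centers. Errors are measured on $X\cup\{z_1,z_2\}$, and every pinned amplification uses $\gamma=0$. Let $\delta'$ be the largest scale with $(\delta')^{1/100}\le36^{-14n}$. Then $\delta'\le\delta$ and $\log(1/\delta')=O(n)$.

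*Step 1: Indicators of digits.* On $X$, a digit with base $m'$ and place value $P$ equals $e$ exactly when
$$\cos\Big(\frac{2\pi}{m'}\Big(\frac{\xi_\nu}{P}-e-\frac12\Big)\Big)-\cos\frac\pi{m'}>0 .$$
The angle stays at distance at least $2\pi/(qPm')$ from $\pm\pi/m'$ modulo $2\pi$. The left side therefore has modulus at least $N^{-O(1)}$ on $X$.

Compute this expression in $W_i$ and apply $\Theta$. Then perform
$$W_i\leftarrow\Theta\big(d\,(W_i-1)+|x-z|^2-\tau^2/2\big)$$
for $z=z_1$ and for $z=z_2$, adding the squares by (I3). Since $|x-z|^2\le d$, this short program computes the indicator on $X$ and $0$ at the centers, up to a negligible error.

After pinned amplification, the error is below $1/20$ and the values at the centers are exactly $0$. Then $O(\log n)$ iterations of $D$ reduce the error to $\delta'$. Altogether this takes $O(L^{1/5})$ layers. The units work simultaneously and may test different values $e$.

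*Step 2: Small tables.* A bounded linear combination of registers at scale $\rho$ can be added to registers at scale $\delta'$ within one layer. To do so, add the coefficients, multiplied by $\delta'/\rho$, to the identity matrix. The norm is $1+O(w\delta')\le R$. We call this a *transfer*. By (2), its error is of the same order as that of an idle layer.

Reset $V_i$ to zero and run through the $m$ values of a digit of base $m$, using Step 1 and one transfer for each value. This produces in $V_i$, at scale $\delta'$, any prescribed bounded function of the digit. It takes $O(mL^{1/5})=O(n)$ layers, because $m\le\sqrt n$ and $\sqrt n\ge L^{1/4}$. For a digit of base $m_0$ we only need one indicator per unit, which takes a single round.

Each of the functions
$$\lambda^{-j_1}\mathbf 1[i_1=i]\qquad\text{and}\qquad\lambda^{-j_2}\mathbf 1[i_2=i]\tag{6}$$
is a product of at most $3d$ such tables. One product $U_i\leftarrow U_iV_i$ at scale $\delta'$ takes $O(n)$ layers. Thus $O(n)$ layers can load a bounded multiple of either function (6) into $U_i$, or multiply a bounded content of $U_i$ by it. By Lemma 3 the error introduced is $O(n36^{-14n})=O(36^{-13n})$.

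*Step 3: Encoding the bits.* For fixed $i_1,i_2,j_1$, abbreviate $\chi_j=\chi(i_1,i_2,j_1,j)$ and put
$$y_{i_1i_2j_1}=\Gamma_{\chi_{n-1}}\circ\dots\circ\Gamma_{\chi_0}(0),\qquad\theta_{i_1i_2j_1}=\Lambda(y_{i_1i_2j_1}).$$
Then $G^{n-1-j}(y_{i_1i_2j_1})$ is within $1/28$ of $\chi_j$ for $0\le j<n$.

*Step 4: Retrieving the codes.* Load $\Lambda(1)\lambda^{-7n-j_1}\mathbf 1[i_1=i]$ into $U_i$, reset $V_i$, and apply pinned amplification to $U_i$. By (3), (4) and $28^{14}>36^{13}$, the register $U_i$ now holds
$$\mathbf 1[i_1=i]\,\Gamma_0^{7n+j_1}(1)+O(36^{-13n}).$$

Iterate $G$ a total of $8n$ times in every $U_i$. Define the $n\times n$ matrix $Z$ by $Z_{jk}=\Gamma_0^{j-k}(1)$ for $k\le j$, and $Z_{jk}=0$ for $k>j$. By (5) and $G(1)=G(0)=0$, the content of $U_i$ after $7n+k$ iterations is
$$\mathbf 1[i_1=i]\,Z_{j_1k}+O(36^{-5n})\qquad(0\le k<n).$$

The matrix $Z$ has unit diagonal, and its off-diagonal row sums are at most $1/27$. Hence there are uniformly bounded numbers $c_{ii'k}$ with
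$$\sum_kZ_{jk}\,c_{ii'k}=\theta_{ii'j}\qquad\text{for all }i,i',j.$$
In the first layer of iteration $7n+k+1$, transfer $\sum_ic_{ii'k}U_i$ to $V_{i'}$. This does not affect the registers $U_i$. At the end, $V_{i'}$ holds $\theta_{i_1i'j_1}$ with error $O(nw36^{-5n})=O(36^{-4n})$.

*Step 5: Extracting the bit.* Copy $V_i$ to $U_i$, multiply by $\lambda^{-2n-j_2}\mathbf 1[i_2=i]$, and apply pinned amplification. By (3) and (4), $U_i$ holds
$$\mathbf 1[i_2=i]\,\Gamma_0^{2n+j_2}(y_{i_1i_2j_1})+O(28^{-4n}).$$
Iterate $G$ a total of $3n-1$ times. Since $36^3<28^4$, estimate (5) applies for large $L$. By Step 3, $U_i$ is then within $1/20$ of $\mathbf 1[i_2=i]\,\chi(i_1,i_2,j_1,j_2)$. Reduce this error to $\delta'$ by $O(\log n)$ iterations of $D$.

By Lemma 2, the contents are bounded by $2\beta/\rho$ on all of $\Omega$. Return to scale $\delta$ with the diagonal entries $\delta/\rho$, which causes an error $O(\delta)$. Finally perform $U_0\leftarrow\sum_iU_i$. ∎

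We can now prove the main result.

**Theorem 9 (Sharp rates with bounded norms).** *Let Assumption 1 hold. Let $\Omega=[0,1]^d$, $M\ge2$, $R>1$, $B\ge B_0$ and $0<s\le r$. There are $c,C,L_0>0$ such that the following holds for all $L\ge L_0$ and $d+4\le w\le\exp(L^{1/100})$.*

*(a) We have*
$$\sup_{f\in\mathcal B^s}\operatorname{dist}\big(f,\mathcal F^{R,B}_{L,w,M}\big)\le C\,(wL)^{-2s/d}.$$

*(b) If moreover $\kappa\in C^\infty(\mathbb R)$ and $\kappa(t)\to0$ as $|t|\to\infty$, then*
$$\sup_{f\in\mathcal B^s}\operatorname{dist}\big(f,\mathcal F^{R,B}_{L,w,M}\big)\ge c\,(wL)^{-2s/d}.$$

*Proof.* Part (b) is proved in the appendix. For (a), it suffices to reach the error $O(N^{-2s/d})$ with $O(L)$ layers. Indeed, we can then divide $L$ by a constant, since the construction only requires $\log w=O(L^{1/100})$.

Let $h$ be the function of Lemma 5. Its $s$-Hölder norm is bounded because $r\ge s$. Subtract an affine function $\ell$ with bounded coefficients so that $h_0=h-\ell$ vanishes at $z_1$ and $z_2$. Extend $h_0$ to a compactly supported function on $\mathbb R^d$ with bounded Hölder norm.

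*Step 1: Expansion.* Fix a large integer $r'>s$. We use the orthonormal tensor product basis generated by a compactly supported scaling function and wavelet of class $C^{r'}$, where the wavelet is orthogonal to polynomials of degree at most $r'$ [19]. After integer shifts, both generators are supported in $[1,q-1]$ for some integer $q$.

The expansion of $h_0$ consists of terms $c\prod_\nu\psi_\nu(2^lx^{(\nu)}-k_\nu)$, where $l\ge0$, $k\in\mathbb Z^d$, and each $\psi_\nu$ is one of the generators. Taylor's theorem gives $|c|\le C_12^{-ls}$, so the expansion converges uniformly. Let $J$ be the largest integer with $2^{Jd/2}\le N$. Discarding the levels $l>J$ costs $O(2^{-Js})=O(N^{-2s/d})$.

Group the terms of level $l$ by the choice of generators and by the residue $e\in\{0,\dots,q-1\}^d$ of $k$ modulo $q$. There are $O(1)$ groups per level, and each has the form
$$c(\lfloor\xi\rfloor)\prod_\nu\Psi_\nu(\xi_\nu),\qquad\xi_\nu=1+\frac{2^lx^{(\nu)}-e_\nu}{q}\in[0,2^{l+1}).$$
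Here $\Psi_\nu(t)=\psi_\nu(q(t-\lfloor t\rfloor))$ is $1$-periodic, is of class $C^{r'}$, and vanishes within $1/q$ of $\mathbb Z$.

*Step 2: Quantization.* Put $t_l=\lceil(s+1)(J-l)\rceil$. Binary expansion gives functions $\chi_t:\mathbb Z^d\to\{0,1\}$ with
$$c=C_12^{-ls}\Big(-1+\sum_{t=0}^{t_l}2^{-t}\chi_t\Big)+O\big(2^{-Js}2^{-(J-l)}\big).$$
These errors sum to $O(2^{-Js})$. It remains to compute a linear combination, with bounded coefficients, of terms
$$\chi(\lfloor\xi\rfloor)\prod_\nu\Psi_\nu(\xi_\nu).\tag{7}$$
Level $l$ contributes $O(J-l+1)$ such terms.

*Step 3: One term.* Take the least $m\ge2$ with $m^4m_0^2\ge2^{l+1}$ and $m^{2d}\ge\sqrt L$. Then
$$n=m^{2d}=O\big(2^{ld/2}/\omega+\sqrt L\big)=O\big(2^{-(J-l)d/2}L+\sqrt L\big).$$
Apply Lemma 8.

Next, approximate $\Psi_\nu$ by its Fourier sum with $\omega\lceil L^{1/20}\rceil$ frequencies, which has error $O(N^{(1-r')/20})$. Each unit computes $\lceil L^{1/20}\rceil$ of the shifted cosines in $W_i$ and accumulates them in $V_i$. Sum the $V_i$ into $V_0$ and multiply $U_0$ by the result. Do this for every $\nu$, and then add the required multiple of $U_0$ to $S$. These operations form a short program.

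On $X$, we have computed (7) with error $O(wN^{(1-r')/20})$. The same bound holds wherever some $\xi_\nu$ is within $1/q$ of $\mathbb Z$, because there $\Psi_\nu(\xi_\nu)=0$ and the lookup result is $O(w)$. For $r'$ large enough, the sum of all $O(J^2)$ terms therefore satisfies
$$S=h_0+O(N^{-2s/d})$$
outside the two balls of radius $\tau$ around the centers. On all of $\Omega$ we have $S=O(J^2w)$.

*Step 4: The neighborhoods of the centers.* Multiply $S$ by $\Theta(|x-z|^2-2\tau^2)$ for $z=z_1$ and $z=z_2$. Inside the balls of radius $\tau$, the result is negligible. Outside the balls of radius $2\tau$, the change is negligible. Within distance $2\tau$ of a center we have
$$h_0=O(\tau^{\min(s,1)})=O(N^{-2s/d}),$$
and the factors lie in $[0,1]$. Hence $S=h_0+O(N^{-2s/d})$ on all of $\Omega$. Add $\ell$ and apply Lemma 5.

Since $J=O(L^{1/100})$, the total depth is
$$O\Big(\sum_{l=0}^J(J-l+1)\big(2^{-(J-l)d/2}L+\sqrt L\big)\Big)=O(L).\qquad∎$$

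**Remark 10.**

1. Both parts of Theorem 9 apply, for every $s>0$, to the Gaussian and to the inverse multiquadrics.
2. The bounded quantities are the RKHS norms, as in the representer theorem. The coefficients $\alpha^{(j)}_{l,i}$ can be large when two propagated centers are close.
3. The construction also applies to ordinary networks with a bounded, smooth, nonconstant activation $\sigma$, such as $\tanh$. Choose $t_0$ with $\sigma'(t_0)\sigma''(t_0)\ne0$ and put, independently of $g$,
$$T_g(u)=\frac{\sigma(t_0+u)-\sigma(t_0)}{\sigma'(t_0)},\qquad Q(u)=\frac{\sigma(t_0+u)+\sigma(t_0-u)-2\sigma(t_0)}{2\sigma''(t_0)}.$$
These functions are smooth and bounded and satisfy (2), which is all that the modules require. Each register takes two neurons. Thus width $2d+8$ gives the error $O(L^{-2s/d})$, with weights and biases bounded independently of $L$.

## 5 Conclusion and Outlook

Deep SDKNs are universal without diverging layer norms. Any gain $R>1$ per layer suffices at width $d+1$ with two centers, whereas $R\le1$ does not suffice at any width. With three more registers, the networks attain the rate $L^{-2s/d}$, which is optimal under these constraints for smooth decaying kernels.

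We have not determined the rate at the widths $d+1$, $d+2$ and $d+3$, or the dependence of the constants on $R$ as $R\to1$. Like other bit extraction results, Theorem 9 needs parameters of high precision, and it makes no claim that training will find them.

## A Further proofs

### A.1 Proof of Lemma 2

For $g\ne0$, integration gives
$$T_g(u)=\frac{\kappa_R(u-g)-\kappa_R(u)-\kappa_R(g)+\kappa_R(0)}{g}.$$

Suppose first that all $g_j$ are nonzero in all layers. Use the SDKN matrices $A/R$. In a neuron with propagated centers $p_1,p_2$, use
$$\sigma(t)=aR\,\frac{\kappa(t-p_2)-\kappa(t-p_1)}{p_2-p_1}-bR^2\kappa(t-p_1).$$
The difference quotient has RKHS norm at most $1$, so $\|\sigma\|_{\mathcal H}\le R(|a|+\beta|b|)\le R$. With $v=R(t-p_1)$ and $g=R(p_2-p_1)$, we have
$$\sigma(t)-\sigma(p_1)=aT_g(v)+bQ(v).$$
By induction, the state is $F-F(z_1)$, where $F$ is the output of the corresponding SDKN layer. By (1), $|F^{(j)}|\le\beta$.

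In the last hidden layer, replace another neuron by one with zero row and activation $\kappa/\kappa(0)^{1/2}$. This activation has norm $1$, and the neuron outputs the constant $\kappa(0)^{1/2}$. The output weights $c_1$ and $(c_0-c_1F^{(j)}(z_1))\kappa(0)^{-1/2}$ now give the claim.

For the general case, note that the final state depends continuously on the parameters. Treat the layers in order. If the incoming state is nonzero at $z_2$, an arbitrarily small admissible change of $A$ makes all $g_j$ nonzero. The outgoing components at $z_2$ are then $Q(g_j)(2a_j/g_j+b_j)$. Strict positive definiteness gives $Q(g_j)>0$, so a small admissible change of $(a_j,b_j)$ makes them nonzero. The induction starts because $z_1\ne z_2$. ∎

### A.2 Proof of Lemma 3

Suppose that a pre-activation is $\delta(y-y(z_1))$, with $|y|\le K$ on $Y$ and $2\delta K\le1$. Since $z_2\in Y$, estimate (2) shows that $T_g$ changes the held function by $O(\delta K^2)$ on $Y$. Summing over the layers proves the statement on idle registers.

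We prove (I1) and (I2) with the larger bound $K=\delta^{-1/15}$ and the smaller error $O(\delta^{3/5})$. Additive constants need no action, since they do not change the state. Let $\eta$ be the largest scale below $c'K^{-2}$, for a small constant $c'>0$.

For (I1), use the target rows $\eta(a_i)_i$. They form a block of norm at most $\eta wK\le R-1$, and they produce the right side at scale $\eta\delta$ with error $O(\eta\delta K^6)$.

For (I2), use the identity matrix and the admissible coefficients
$$\big(\eta\delta(a+2by_j(z_1)),\ 2\eta b\big).$$
By (2), this produces the right side at scale $\eta\delta^2$ with error $O(\delta K^4)$.

In both cases the right side is $O(K^3)$. Return to scale $\delta$ by $O(\log(1/\delta))$ layers with diagonal entry $R$. The errors form a geometric sum of size $O(\delta K^6)=O(\delta^{3/5})$.

For (I3), put $\zeta=\delta^{1/25}$ and perform
$$y_j\leftarrow y_j-y_i/\zeta,\qquad y_i\leftarrow y_i+\zeta y_i^2,\qquad y_j\leftarrow y_j+y_i/\zeta,\qquad y_i\leftarrow y_i-\zeta y_i^2 .$$
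All values and coefficients are $O(\delta^{-1/20})$, so the preceding cases apply. In exact arithmetic, this adds $y_i^2$ to $y_j$ and changes $y_i$ by $O(\zeta^2\delta^{-3/100})=O(\delta^{1/20})$. The execution errors contribute $O(\delta^{3/5}/\zeta)$. The total is below $\delta^{1/100}$ for small $\delta$. ∎

### A.3 Proof of Theorem 9(b)

We compare covering numbers, as is done for ReLU networks in [13]. The additional difficulty is that propagated centers may coalesce.

*Step 1: Linear independence.* The functions $\kappa^{(k)}(\cdot-p)$, for distinct pairs $(k,p)$, are linearly independent. Indeed, a vanishing combination is the Fourier transform of $P\mu$ for an exponential polynomial $P$, so $P=0$ holds $\mu$-almost everywhere. Since $\kappa$ decays, $\mu$ has no atoms. A nonzero $P$ has only countably many zeros, so $P\equiv0$ and all coefficients vanish.

All derivatives of $\kappa$ also decay, because $\kappa$ decays and its derivatives are bounded.

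*Step 2: Covering the activations.* Sort the distinct centers of an activation $\sigma$, and split them into clusters at every gap larger than $1$. Within each cluster, use the Newton divided differences of $p\mapsto\kappa(\cdot-p)$ as a basis. We claim that the coefficient vector $c$ of $\sigma$ in this basis satisfies $|c|\le C\|\sigma\|_\infty$, uniformly in the centers.

Otherwise there is a sequence with $|c|=1$ and $\|\sigma\|_\infty\to0$. Pass to a subsequence with a fixed cluster pattern and convergent coefficients. Translate so that a cluster with a nonzero limiting coefficient stays bounded. Along a further subsequence, every cluster converges or escapes to infinity.

The escaping clusters contribute $0$ in the pointwise limit. The others converge to confluent Newton bases on mutually disjoint node sets. We obtain a nontrivial vanishing combination, contrary to Step 1.

By (1), the input of every layer has Euclidean norm $O(\sqrt w)$, and so do the propagated centers. By the Hermite–Genocchi formula, the divided differences are bounded and depend Lipschitz continuously on their nodes in the supremum norm. Hence, for $0<\eta\le1$, the set of activations that occur has an $\eta$-net of size at most $(Cw/\eta)^{2M}$. We choose the net inside this set.

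*Step 3: Covering the networks.* Pad narrower hidden layers with zeros. Replace each activation by an element of this net, and each matrix by an element of an $\eta$-net of its norm ball, which needs at most $(C/\eta)^{w^2}$ elements. By (1), the Euclidean error after layer $l$ satisfies
$$e_l\le Re_{l-1}+C\sqrt w\,\eta .$$
The output therefore changes by at most $CLR^L\sqrt w\,\eta$. Since $\log w\le L$, the logarithm of the $\varepsilon$-covering number of $\mathcal F^{R,B}_{L,w,M}$ is at most
$$C_2\,w^2L\,\big(L+\log(1/\varepsilon)\big).$$

For small $\varepsilon$, the logarithm of the $2\varepsilon$-covering number of $\mathcal B^s$ is at least $c_2\varepsilon^{-d/s}$ [20]. Suppose that the supremum in (b) is smaller than $\varepsilon=c(wL)^{-2s/d}$. For large $L$ we have $\log(1/\varepsilon)\le L$, and therefore
$$c_2\,c^{-d/s}(wL)^2\le2C_2(wL)^2 .$$
This is impossible if $c$ is small enough. ∎
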